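# What the Distance Forgets: An $n\log_2 n$ Law for Diffusion State Distance on Weighted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In protein-protein interaction (PPI) networks, diffusion state distance (DSD) is used in place of shortest-path distance in order to break ties and reflect global topology. Several other random-walk similarities are known to determine the network they come from. We show that DSD can lose almost all of it, and we find the worst case asymptotically. A weighted undirected network on $n$ nodes has about $n^2/2$ parameters. We prove that the least codimension of a set of such networks sharing one matrix of limiting DSD values is $(1+o(1))\,n\log_2 n$, whether or not self-loops are allowed. This loss occurs on an open set of networks with strongly separated hierarchical modules. With suitable weights and light self-loops, a complete graph and a graph of logarithmic degree can have exactly the same DSD matrix. We also exhibit unweighted graphs on which all DSD values are tied at every walk length, although ordinary majority voting is almost always correct.

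## Introduction

A standard way to predict the function of a protein is to let nearby proteins in the PPI network vote [1]. Shortest-path distance is a poor guide to which proteins are nearby, since it takes very few values. Cao et al. [2] therefore introduced DSD, the $L_1$ distance between the expected visit counts of random walks from two nodes. They established its metric property, its convergence and a formula for its limit, and showed that it improves four prediction methods on yeast data. They credit the $L_1$ comparison of whole vectors with capturing global properties of the network.

Later work extended DSD to confidence-weighted networks [3], to bipartite graphs and other norms [4], and to general finite Markov chains [5]. Cowen et al. [6] estimated it on networks with clusters at several scales and developed a Euclidean variant. For other random-walk similarities the inverse question has also been answered. All effective resistances determine the edge weights, and all hitting times or personalized PageRank scores determine them up to scale; see [7]. To our knowledge there is no corresponding result, positive or negative, for the original DSD.

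We ask how far the guarantees of [2] can be strengthened. DSD tells nodes apart. Does it also tell networks apart? Must it break any ties at all?

We show that both answers are negative, and we measure the first failure sharply. In the worst case DSD retains asymptotically $n\log_2 n$ parameters of a weighted network. The upper bound is a construction. The lower bound holds for every DSD matrix, and rests on a Kraft inequality for matrix ranks.

### Motivation for the Construction

Consider two tightly bound pairs, $\{1,2\}$ and $\{3,4\}$, joined by four weak edges. A walk from the first pair visits nodes 1 and 2 more often than a walk from the second pair does, and nodes 3 and 4 less often. The absolute values in all four cross distances therefore open with the same signs, so

$$DSD(1,3)+DSD(2,4)=DSD(1,4)+DSD(2,3).$$

This identity is exact, and it survives every small change in the weights. Six distances thus carry at most five numbers. We will repeat this saving at every level of a hierarchy.

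### Definition of the Retained Dimension

A *network* on a set $V$ of $n$ nodes is a symmetric nonnegative matrix $C=(c_{uv})$ whose positive entries form a connected graph. Diagonal entries are self-loops. Write

$$d=C\mathbf 1,\quad D=\operatorname{diag}(d),\quad \nu=\mathbf 1^Td,\quad \pi=d/\nu,\quad P=D^{-1}C,\quad L=D-C.$$

Let $e_u$ be the $u$th basis vector. The $k$-step DSD is $\|(e_u-e_v)^T(I+P+\dots+P^k)\|_1$. For an aperiodic walk it converges [2,5] to

$$DSD(u,v)=\|(e_u-e_v)^TZ\|_1,\qquad Z=(I-P+\mathbf 1\pi^T)^{-1}.$$

As in [4,5], this formula serves as the definition in the periodic case. Unless $k$ is mentioned, DSD means this limit.

Let $\mathcal N$ be either the set of all networks on $V$, of dimension $\binom{n+1}2$, or the set of loopless ones, of dimension $\binom n2$. A *fiber* is the set of all members of $\mathcal N$ with a given DSD matrix. Fibers are semialgebraic, so they have dimensions. The *retained dimension* is

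$$\kappa(n)=\dim\mathcal N-\max_{\text{fibers }\mathcal F}\dim\mathcal F .$$

It counts the parameters that a DSD matrix is guaranteed to fix.

### Characteristics of the Retained Dimension

Theorem 1 shows that, for both choices of $\mathcal N$,

$$n\log_2 n-4n\log_2\log_2 n-O(n)\ \le\ \kappa(n)\ \le\ n\log_2 n .$$

Theorem 2 describes what is lost when self-loops are allowed. In a generic, strongly separated hierarchy, the edges between sibling modules can be replaced by any connected pattern that gives each node the same total weight to the sibling module. A small correction of the weights then restores every distance exactly. Theorem 3 treats ties in unweighted graphs.

## Methods

### Hierarchical Networks

A *hierarchy* is a rooted binary tree with leaf set $V$. The letters $s,t$ denote its internal nodes. The two children of $t$ have leaf sets $A_t$ and $B_t$, and $V_t=A_t\cup B_t$. We write $s\le t$ if $V_s\subseteq V_t$. The *level* $h(t)$ is one less than the height of $t$, so $h(t)=0$ when $|V_t|=2$. The *class* $x\wedge y$ of two distinct leaves is their lowest common ancestor. For a function $f$ on $V$ and a set $S$, we write $f(S)=\sum_{x\in S}f(x)$.

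The indicators $1_{V_t}$ and $1_{A_s}$, $s\le t$, form a basis of $\mathbb R^{V_t}$. Indeed, there are $|V_t|$ of them, and subtracting down the tree produces every singleton. If $s\not\le t$, then $1_{A_s}$ is constant on $V_t$.

Let $\mathcal I$ be the space of matrices indexed by internal nodes whose $(s,t)$ entry vanishes unless $s\le t$. It is closed under products and inverses, and has dimension

$$\tau=\sum_t(|V_t|-1).$$

**Wirings.** A *wiring* $a$ assigns a weight $a_{xy}\ge0$ to each unordered pair of distinct nodes, with positive total weight in each class. It is *connected* if, for each $t$, its positive pairs of class $t$ form a connected graph on $V_t$. Its *profile* is the list of numbers

$$\alpha_t(x)=\sum_{y:\,x\wedge y=t}a_{xy},\qquad x\in V_t .$$

A network has *wiring $a$ at separation $\varepsilon>0$* if

$$c_{xy}=\varepsilon^{h(x\wedge y)}a_{xy}\qquad(x\ne y).$$

For small $\varepsilon$ these are nearly decomposable networks. Their approximate analysis goes back to Simon and Ando [8], and was applied to DSD in [6]. Here we need exact identities.

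**Generic wirings.** Define

$$\Gamma_{st}(\varepsilon,a)=\sum_{x\in A_t,\ y\notin A_t}\varepsilon^{h(x\wedge y)-h(t)}\,a_{xy}\,\bigl(1_{A_s}(x)-1_{A_s}(y)\bigr).$$

Every pair in this sum has $x\wedge y\ge t$, so $\Gamma$ is polynomial in $\varepsilon$ and linear in $a$. Put $\Gamma^0=\Gamma(0,a)$; Lemma 2 will show that it is invertible. For a probability vector $\pi$ and small $\varepsilon$, define functions $g_t$ on $V$ by

$$\sum_t\Gamma_{st}(\varepsilon,a)\,g_t(w)=1_{A_s}(w)-\pi(A_s)\qquad\text{for all }s. \tag{1}$$

Let $g^0_t$ be the solution at $\varepsilon=0$. We call $a$ *$\pi$-generic* if every $g^0_t(w)$ is nonzero. In that case we put $\sigma_t(w)=\operatorname{sign}g^0_t(w)$.

### Comparison Matrices

An *order system* assigns to each $w\in V$ a linear order $\prec_w$ on $V$ in which $w$ comes first. It restricts to an order system on any subset of $V$. The *comparison matrix* $M_x$ is indexed by $V\setminus\{x\}$, with

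$$M_x[w,y]=1\text{ if }y\prec_w x,\qquad M_x[w,y]=0\text{ otherwise}.$$

We write $M_x[W,Y]$ for the submatrix with rows $W\setminus\{x\}$ and columns $Y\setminus\{x\}$.

Fix a positive vector $d$. Given a matrix $R_x$ indexed by $V\setminus\{x\}$, let $\widetilde R_x$ be the matrix indexed by unordered pairs that has entry $d_wR_x[w,y]$ in row $\{w,x\}$ and column $\{x,y\}$, and zeros elsewhere. It has the same rank as $R_x$. Our lower bound will come from the rank of

$$T=\sum_{x\in V}\widetilde M_x .$$

### Formal Properties of Hierarchical Networks

We first record standard facts about the fundamental matrix $Z$, in a symmetric form.

**Lemma 1.** For every network, the symmetric matrix $K=(L+dd^T/\nu)^{-1}$ exists. It satisfies $Kd=\mathbf 1$, $LK=I-\pi\mathbf 1^T$, $Z=KD$, and $K_{ww}>K_{uw}$ for $u\ne w$. Moreover,

$$DSD(u,v)=\sum_w d_w|K_{uw}-K_{vw}|=2-2\sum_w d_w\min(K_{uw},K_{vw}). \tag{2}$$

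**Proof.** The matrix $L$ is positive semidefinite with kernel spanned by $\mathbf 1$. Hence $L+dd^T/\nu$ is positive definite. It maps $\mathbf 1$ to $d$ and equals $DZ^{-1}$, which gives the three identities. Equation (2) follows from $Z=KD$ and $Kd=\mathbf 1$. For $u\neq w$ we have $\sum_v c_{uv}(K_{uw}-K_{vw})=-\pi_u<0$. Thus column $w$ attains its maximum only at $w$. ∎

**Lemma 2.** For every wiring, $\Gamma^0$ lies in $\mathcal I$ and has positive diagonal, and $\Gamma^0$ and the profile determine each other. Further, choose for each $t$ a spanning tree of $V_t$ made of pairs of class $t$. Then $a\mapsto\Gamma(0,a)$ is a linear bijection from real weightings of these trees onto $\mathcal I$.

**Proof.** Let $\beta_t=\sum_{x\in A_t,\,y\in B_t}a_{xy}(e_x-e_y)$. This vector has sum zero. It equals $\alpha_t$ on $A_t$, equals $-\alpha_t$ on $B_t$, and vanishes elsewhere. Setting $\varepsilon=0$ gives $\Gamma^0_{st}=\beta_t(A_s)$, which is zero unless $s\le t$ and is positive for $s=t$.

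By the basis above, $\beta\mapsto(\beta(A_s))_{s\le t}$ is a bijection from the sum-zero vectors on $V_t$ onto $\mathbb R^{|V_t|-1}$. This gives the statement about profiles. It also gives the last statement, since the vectors $e_x-e_y$ along a spanning tree form a basis of the sum-zero vectors. ∎

**Lemma 3.** Suppose that $\pi$ gives positive mass to both children of the root. Then almost every wiring is $\pi$-generic, and genericity does not depend on the weights of level 0.

**Proof.** Put $J_s(w)=\Gamma^0_{ss}\,g^0_s(w)$. By (1),

$$J_s(w)=1_{A_s}(w)-\pi(A_s)-\sum_{t>s}\frac{\Gamma^0_{st}}{\Gamma^0_{tt}}\,J_t(w).$$

So $J_s(w)$ is a rational function of the weights in classes strictly above $s$. None of these classes has level 0.

It remains to show that $J_s(w)$ is not identically zero. We work down from the root, where it is a nonzero constant. If $s$ has parent $t$, the weights of class $t$ enter $J_s(w)$ only through the term

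$$\pm\frac{\alpha_t(A_s)}{\alpha_t(A_s)+\alpha_t(B_s)}\,J_t(w).$$

The fraction is a nonconstant function of those weights. The factor $J_t(w)$ does not involve them, and by induction it is not identically zero. ∎

We next show that the signs in (2) freeze when the separation is strong.

**Lemma 4.** Let $a$ be $\pi$-generic, with signs $\sigma_t$. Consider a network with wiring $a'$ at separation $\varepsilon>0$, degree vector $d$ and stationary distribution $\pi'$. If $(\varepsilon,a',\pi')$ is close enough to $(0,a,\pi)$, then for all $t$, $u\in A_t$, $v\in B_t$ and $w\in V$,

$$\operatorname{sign}(K_{uw}-K_{vw})=\sigma_t(w). \tag{3}$$

Moreover, if $g$ solves (1) for $(\varepsilon,a',\pi')$ and $\Psi_{st}=\sum_w d_w\,g_s(w)\sigma_t(w)$, then

$$DSD(u,v)=\sum_{s\le t}\varepsilon^{-h(s)}\bigl(1_{A_s}(u)-1_{A_s}(v)\bigr)\Psi_{st}. \tag{4}$$

**Proof.** Expand column $w$ of $K$ as a constant plus $\sum_t\varepsilon^{-h(t)}\gamma_t1_{A_t}$. We have

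$$1_{A_s}^TL\,1_{A_t}=\varepsilon^{h(t)}\Gamma_{st}(\varepsilon,a').$$

Multiplying $LKe_w=e_w-\pi'$ by $1_{A_s}^T$ therefore shows that the $\gamma_t$ solve (1). Hence $\gamma_t=g_t(w)$, and

$$K_{uw}-K_{vw}=\sum_{s\le t}\varepsilon^{-h(s)}\bigl(1_{A_s}(u)-1_{A_s}(v)\bigr)g_s(w).$$

After multiplication by $\varepsilon^{h(t)}$, the right side tends to $g_t^0(w)\neq0$ as $(\varepsilon,a',\pi')\to(0,a,\pi)$. This proves (3). Substituting into (2) proves (4). ∎

Thus DSD depends only on the $\tau$ numbers $\widehat\Psi=(\Psi_{st})_{s\le t}$. We now show that these numbers can be adjusted freely.

**Lemma 5.** Fix a positive vector $d$, let $\pi=d/\nu$, and fix the signs $\sigma_t$ of a $\pi$-generic wiring. Regard $\widehat\Psi$ as a function of $\Gamma\in\mathcal I$ through (1). Its derivative at the matrix $\Gamma^0$ of that wiring is invertible.

**Proof.** By (1), $\Psi=\Gamma^{-1}Q$ for a fixed matrix $Q$. Its derivative in the direction $\dot\Gamma\in\mathcal I$ is $H\Psi$, where $H=-(\Gamma^0)^{-1}\dot\Gamma\in\mathcal I$. Suppose that $(H\Psi)_{st}=0$ whenever $s\le t$. We must show that $H=0$. Row $s$ of $H$ is supported on the nodes $t'\ge s$. It therefore suffices to show that $(\Psi_{t't})_{t',t\ge s}$ is nonsingular for each $s$.

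Let $\mathcal H_s$ be the span of $\mathbf 1$ and the $1_{A_t}$ with $t\ge s$. Partition $V$ into $A_s$, $B_s$ and, for each $t>s$, the one of $A_t,B_t$ that misses $V_s$. Counting dimensions shows that $\mathcal H_s$ consists of all functions constant on these blocks.

By (1) and the triangularity of $\Gamma^0$, the functions $g^0_t$, $t\ge s$, are independent members of $\mathcal H_s$ with $\pi$-mean zero. In particular $g_t^0\in\mathcal H_t$, and hence also $\sigma_t\in\mathcal H_t$.

Apply (3) to a network with this wiring, small separation and stationary distribution $\pi$; self-loops can supply any positive $\pi$. Lemma 1 then shows that $\sigma_t=1$ on $A_t$ and $\sigma_t=-1$ on $B_t$. Each $\sigma_{t'}$ with $t'>t$ is constant on $V_t$. So $\mathbf 1$ and the $\sigma_t$, $t\ge s$, are independent and form a basis of $\mathcal H_s$.

Now take a combination of the $g^0_{t'}$, $t'\ge s$, that is orthogonal to all these $\sigma_t$ in the $d$-weighted inner product. It is also orthogonal to $\mathbf 1$, hence to $\mathcal H_s$, hence to itself. Its coefficients therefore vanish. ∎

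### Formal Properties of Comparison Matrices

We turn to the lower bound. Kraft's inequality [9] says that the leaf depths $r_x$ of a binary tree satisfy $\sum_x2^{-r_x}\le1$. The ranks of comparison matrices obey the same inequality, even when no tree is present.

**Lemma 6.** Every order system on $m\ge1$ nodes satisfies

$$\sum_x2^{-\operatorname{rank}M_x}\le1,\qquad\text{and hence}\qquad\sum_x\operatorname{rank}M_x\ge m\log_2m .$$

**Proof.** The case $m=1$ is trivial. Otherwise write $r_x=\operatorname{rank}M_x$. Choose $u$ with $r_u$ largest, and let $v$ come second in $\prec_u$. Row $u$ of $M_v$ is $e_u^T$, so deleting row and column $u$ lowers the rank of $M_v$ by one.

Now delete $u$ from the system. No rank increases. The sum loses the term $2^{-r_u}$, while the term of $v$ grows by $2^{-r_v}\ge2^{-r_u}$. So the sum does not decrease, and induction applies. The second inequality follows by convexity. ∎

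This does not yet bound the rank of $T$. The summands $\widetilde M_x$ overlap, because each pair has two endpoints, and ranks can drop under addition. The next lemma shows that the leading term survives.

**Lemma 7.** Uniformly over order systems on $n$ nodes and positive vectors $d$,

$$\operatorname{rank}T\ge n\log_2n-4n\log_2\log_2n-O(n).$$

**Proof.** Put $r=\operatorname{rank}T$ and $\ell=\log_2n$. We may assume that $n$ is large and $r\le n\ell$.

Let $W,X,Y$ be disjoint subsets of $V$. Consider the rows $\{w,x\}$ and columns $\{x',y\}$ of $T$ with $w\in W$, $x,x'\in X$ and $y\in Y$. Two such pairs meet only if $x=x'$. This submatrix is therefore block diagonal, and

$$r\ge\sum_{x\in X}\operatorname{rank}M_x[W,Y]. \tag{5}$$

**Claim 1.** There is a set $V'$ of size $n'\ge n-27n/\ell$ such that

$$\Lambda:=\sum_{x\in V'}\operatorname{rank}M_x[V',V']\le900\,n\ell^3 .$$

**Claim 2.** For $0<p<1/2$ and $0<q<1$,

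$$r\ge(1-2p)\bigl(n'\log_2(qn')-2q\Lambda/p\bigr).$$

The claims imply the lemma. Take $p=1/\ell$ and $q=\ell^{-4}$. Then $2q\Lambda/p\le1800n$, and Claim 2 gives $r\ge n\ell-4n\log_2\ell-O(n)$. It remains to prove them.

**Proof of Claim 1.** Let $\rho_x$ be the largest order of a nonsingular submatrix $M_x[F,G]$ with $F,G\subseteq V\setminus\{x\}$ *disjoint*. For each $x$ fix such a submatrix.

Place each node in $W$, $X$ or $Y$, uniformly and independently. Given $F\cap W$, choose $G'\subseteq G$ with $M_x[F\cap W,G']$ square and nonsingular. Then $\operatorname{rank}M_x[W,Y]\ge|G'\cap Y|$. This quantity has mean $\rho_x/9$ and is independent of the event $x\in X$. Taking expectations in (5) gives

$$\sum_x\rho_x\le27r. \tag{6}$$

Next we split $M_x$ into a diagonal matrix and a matrix of low rank. Put

$$E_x=M_x-M_x[V,G]\,M_x[F,G]^{-1}M_x[F,V],$$

with $E_x=M_x$ if $\rho_x=0$. This matrix vanishes on the rows $F$ and the columns $G$. For distinct $w,y\notin F\cup G$, the entry $E_x[w,y]$ is the Schur complement of $M_x[F,G]$ in $M_x[F\cup\{w\},G\cup\{y\}]$. It is zero by the maximality of $\rho_x$. So the off-diagonal part of $E_x$ is supported on the rows $G$ and the columns $F$, and has rank at most $2\rho_x$. Therefore

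$$M_x=R_x+\Delta_x,\qquad\operatorname{rank}R_x\le3\rho_x,$$

where $\Delta_x$ is diagonal. Call its diagonal entries $\delta_x(w)$.

By (6), the diagonal matrix $\sum_x\widetilde\Delta_x=T-\sum_x\widetilde R_x$ has rank at most $82r$. Hence at most $82r$ pairs $\{w,x\}$ satisfy

$$d_w\delta_x(w)+d_x\delta_w(x)\ne0. \tag{7}$$

To limit cancellation in (7), we use the standard device of applying a polynomial entrywise; see [10]. The off-diagonal entries of $R_x$ are 0 or 1. So, with $\circ$ denoting the entrywise product, $R_x\circ R_x-R_x$ is diagonal. Its rank is at most $(3\rho_x)^2+3\rho_x\le12\rho_x^2$. Since $M_x[w,w]=1$, its diagonal entries are $\delta_x(w)(\delta_x(w)-1)$. Thus $\delta_x(w)\notin\{0,1\}$ for at most $12\rho_x^2$ nodes $w$.

Let $V'=\{x:\rho_x\le\ell^2\}$, which has the stated size by (6). Call a pair $\{w,x\}\subseteq V'$ *bad* if $\delta_x(w)$ or $\delta_w(x)$ is nonzero. Either a bad pair satisfies (7), or one of these two values lies outside $\{0,1\}$. So the number of bad pairs is at most

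$$82r+12\sum_{x\in V'}\rho_x^2\le82n\ell+324n\ell^3 .$$

Each bad pair accounts for at most two nonzero diagonal entries. Hence

$$\Lambda\le81n\ell+2(82n\ell+324n\ell^3)\le900n\ell^3 .$$

**Proof of Claim 2.** Restrict the order system to $V'$. Place each node independently in $W$, $Y$ or $X$, with probabilities $p$, $p$ and $1-2p$. Independently of this, put each node in a set $U$ with probability $q$.

Let $W_x^*$ be the set of rows of $M_x$ outside the span of the rows in $W$. Define $Y_x^*$ likewise for columns and $Y$. We bound their sizes by Karger's sampling argument for matroids [11]. Scan the rows in order, and call a row *new* if it is outside the span of the earlier rows in $W$. Each new row joins $W$ with probability $p$, and at most $\operatorname{rank}M_x$ new rows can do so. Every row in $W_x^*$ is new. So $\mathbb E|W_x^*|\le(\operatorname{rank}M_x)/p$, and the same holds for $Y_x^*$.

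Replacing first the rows and then the columns gives

$$\begin{aligned}\operatorname{rank}M_x[U,U]&\le\operatorname{rank}M_x[W,U]+|U\cap W_x^*|\\&\le\operatorname{rank}M_x[W,Y]+|U\cap Y_x^*|+|U\cap W_x^*|.\end{aligned}$$

Taking expectations and summing, we obtain

$$\sum_x\mathbb E\operatorname{rank}M_x[W,Y]\ \ge\ \sum_x\mathbb E\operatorname{rank}M_x[U,U]-2q\Lambda/p .$$

These submatrices of $M_x$ do not depend on where $x$ itself is placed. So by (5), the left side is at most $r/(1-2p)$. For the same reason, Lemma 6 and convexity give, with $0\log_20=0$,

$$q\sum_x\mathbb E\operatorname{rank}M_x[U,U]=\mathbb E\sum_{x\in U}\operatorname{rank}M_x[U,U]\ge\mathbb E\bigl(|U|\log_2|U|\bigr)\ge qn'\log_2(qn').$$

This proves Claim 2, and with it Lemma 7. ∎

## Results

### Dimension Results

**Theorem 1.** For weighted undirected networks on $n\ge4$ nodes, with or without self-loops,

$$n\log_2n-4n\log_2\log_2n-O(n)\ \le\ \kappa(n)\ \le\ n\log_2n .$$

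Moreover, there is a nonempty open subset of $\mathcal N$ whose DSD matrices all lie in one linear space of dimension at most $n\log_2n$.

**Proof.** For the upper bound, take the hierarchy that splits each set as evenly as possible. Its leaves have depth at most $\lceil\log_2n\rceil\le1+\log_2(n-1)$. Since $\tau$ is the sum of the leaf depths minus $n-1$,

$$\tau\le n\log_2(n-1)+1\le n\log_2n .$$

Let $\pi$ be uniform on the nodes that belong to pairs of level 0. Since $n\ge4$, both children of the root contain such a pair. By Lemma 3 there is a strictly positive $\pi$-generic wiring whose weights of level 0 equal 1. As $\varepsilon\to0$, the stationary distribution of the loopless network with this wiring tends to $\pi$. So (3) holds for some small $\varepsilon$.

The inequalities (3) are strict, so they persist under small changes of the weights, including the addition of small loops. They therefore hold on an open ball in $\mathcal N$, for either choice of $\mathcal N$. On that ball, (2) gives

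$$DSD(u,v)=\psi_t(u)-\psi_t(v)\qquad(u\in A_t,\ v\in B_t),$$

where $\psi_t=KD\sigma_t$. Arrays of this form, with arbitrary functions $\psi_t$, make up a linear space of dimension $\tau$. The DSD map is smooth on the ball and has rank at most $\tau$. Near a point of maximal rank, its level sets are manifolds of codimension at most $\tau$. Thus $\kappa(n)\le\tau$.

For the lower bound we use two standard facts [12]. Semialgebraic injections preserve dimension. Also, a semialgebraic set has dimension at most $n+m$ if it has a semialgebraic map to $\mathbb R^n$ whose level sets have dimension at most $m$.

Encode a network by $d$ and the $\binom n2$ off-diagonal entries of $K$. This encoding is injective: $Kd=\mathbf 1$ recovers the diagonal of $K$, and $C=D+dd^T/\nu-K^{-1}$.

Let $\prec_w$ list the nodes in nonincreasing order of column $w$ of $K$, with ties broken arbitrarily. By Lemma 1 this is an order system. Equation (2) becomes

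$$\begin{aligned}1-\tfrac12DSD(x,y)&=\sum_{w\ne x}d_wK_{wx}M_x[w,y]+\sum_{w\ne y}d_wK_{wy}M_y[w,x]\\&=\sum_{\{u,v\}}K_{uv}\,T[\{u,v\},\{x,y\}].\end{aligned}$$

Let $r_n$ be the least possible rank of $T$. Fix the DSD matrix and $d$. For each of the finitely many order systems, these equations confine the off-diagonal entries of $K$ to an affine space of dimension at most $\binom n2-r_n$. Letting $d$ vary, every fiber has dimension at most $n+\binom n2-r_n$. Thus $\kappa(n)\ge r_n-n$, and Lemma 7 completes the proof. ∎

### Rewiring Results

Fix a hierarchy and a positive vector $d$, with $\pi=d/\nu$. Suppose that a wiring $a$ has $a_{xy}<\min(d_x,d_y)$ for each pair of level 0. For small $\varepsilon$, positive self-loops then complete $a$ at separation $\varepsilon$ to a unique network $C(a,\varepsilon)$ with degree vector $d$.

**Theorem 2.** Let such a wiring $a$ be $\pi$-generic, and let $b$ be any connected wiring with the same profile. For all sufficiently small $\varepsilon>0$ there is a wiring $b^\varepsilon=b+O(\varepsilon)$, with the same support as $b$, such that $C(a,\varepsilon)$ and $C(b^\varepsilon,\varepsilon)$ have exactly the same DSD matrix.

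**Proof.** By Lemma 2, $a$ and $b$ have the same $\Gamma^0$. So they have the same signs $\sigma_t$, and $\widehat\Psi(0,a)=\widehat\Psi(0,b)$. The function $\widehat\Psi$ is smooth in the separation and the wiring near both $(0,a)$ and $(0,b)$.

Choose a spanning tree in each class of the support of $b$, and let only these $\tau$ weights vary. By Lemmas 2 and 5, the derivative of $\widehat\Psi$ in these weights is invertible at $(0,b)$. The implicit function theorem gives a smooth solution $b^\varepsilon$ of

$$\widehat\Psi(\varepsilon,b^\varepsilon)=\widehat\Psi(\varepsilon,a),\qquad b^0=b .$$

For small $\varepsilon>0$, the varied weights and the loops are positive, and Lemma 4 applies to both networks. By (4), all their distances agree. ∎

For a concrete case, let $n\ge2$ be a power of two and take the perfectly balanced hierarchy. Call a graph a *regular pattern* if, for every $t$, its edges between $A_t$ and $B_t$ form a connected regular bipartite graph on $V_t$. The complete graph is a regular pattern. Using a Hamilton cycle in each class above level 0 gives one of degree $2\log_2n-1$.

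**Corollary 1.** For every $\eta>0$, all regular patterns on $V$ can be given positive weights and self-loops so that they share one degree vector and one DSD matrix. In each pattern, edge weights of the same class agree within a factor $1+\eta$, and loops carry at most a fraction $\eta$ of each degree.

**Proof.** In each pattern, weight each class by the reciprocal of its degree. All these wirings have profile identically 1. Set $d=(1+\eta/2)\mathbf 1$. By Lemma 3, there is a generic wiring $a$ arbitrarily close to that of the complete graph. By Lemma 2, each of the finitely many patterns then has a wiring close to its original one with the same profile as $a$. Apply Theorem 2 to all of them with a common small $\varepsilon$. ∎

This exact invisibility is caused by the $L_1$ norm. The Euclidean variants in [4,6] do not have it.

**Proposition 1.** Given $d$ and positive numbers $\omega_w$, the values $\sum_w\omega_w(Z_{uw}-Z_{vw})^2$ determine the network.

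**Proof.** The matrix $K'=KLK=K-\mathbf 1\mathbf 1^T/\nu$ is positive semidefinite and annihilates $d$. Let $S=\operatorname{diag}(d_w\sqrt{\omega_w})$. The given values are those of the quadratic form $K'S^2K'$ at the vectors $e_u-e_v$. By polarization they determine the form on sum-zero vectors. Since its kernel contains $d$, they determine it everywhere. Then $SK'S$ is the unique positive semidefinite square root of $S(K'S^2K')S$. This gives $K$, and hence $C$. ∎

### Unweighted Results

We return to simple unweighted graphs, the setting of [2], and to the problem of ties. The graph and labels below are the classical symplectic generalized quadrangle and its regular spread [13]. Our contribution is the calculation of its DSD.

**Theorem 3.** For every prime power $q$ there is a connected simple graph on $n=(q+1)(q^2+1)$ nodes, carrying $q^2+1$ labels, with the following properties.

1. Each node has $q$ neighbors with its own label and exactly one with each other label.
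2. For each walk length $k$, and in the limit, all DSD values between distinct nodes are equal.

**Proof.** View $\mathbb F_{q^2}^2$ as a four-dimensional space over $\mathbb F_q$, with the nondegenerate alternating form $\operatorname{Tr}(x_1y_2-x_2y_1)$. The nodes are its one-dimensional subspaces, and distinct nodes are adjacent when they are orthogonal. Label each node by the $\mathbb F_{q^2}$-line containing it. Each such line is its own orthogonal complement. So its $q+1$ nodes form a clique, and each outside node is orthogonal to exactly one of them. This proves the first property.

Let $B$ be the adjacency matrix plus $I$. Each row of $B$ has $q^2+q+1$ ones, and two distinct rows share $q+1$ of them. Hence $B^2=q^2I+(q+1)\mathbf 1\mathbf 1^T$. On $\mathbf 1^\perp$, the eigenvalues of $B$ therefore lie in $\{\pm q\}$. The corresponding eigenvalues of $P$ are

$$\lambda_\pm=\frac{\pm q-1}{q^2+q}\in(-1,1).$$

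With $f(z)=1+z+\dots+z^k$, it follows that

$$f(P)=\xi I+\zeta B+\theta\mathbf 1\mathbf 1^T,\qquad\xi\pm q\zeta=f(\lambda_\pm).$$

Since $f(\lambda_+)\ge1\ge f(\lambda_-)\ge0$, both $\xi$ and $\zeta$ are nonnegative. The difference of rows $u$ and $v$ is $\xi(e_u-e_v)^T+\zeta(e_u-e_v)^TB$. Its two terms never have opposite signs in any coordinate, because $B$ is a 0/1 matrix with unit diagonal. Its $L_1$ norm is thus $2\xi+2q^2\zeta$ for all $u\ne v$. Letting $k\to\infty$ gives the limiting statement. ∎

Suppose that the label of each node other than a test node is revealed independently with probability $1/2$. The ordinary neighborhood vote is correct whenever at least two nodes sharing the test node's label are revealed. This has probability $1-(q+1)2^{-q}$. In contrast, break DSD ties uniformly at random. The $m$ nearest nodes then include one with the correct label with probability at most $mq/(n-1)<m/q^2$. For fixed $m$ and growing $q$, switching to DSD takes the accuracy from nearly 1 to nearly 0.

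## Discussion

Our results place a sharp limit on how much global structure DSD can be guaranteed to capture. Every DSD matrix fixes at least $(1-o(1))\,n\log_2n$ parameters of a weighted network, and the leading constant cannot be raised. The extremal examples need no symmetry. They come from strongly separated modules, which freeze the signs inside the $L_1$ norm.

Forgetting the detailed wiring between modules may be harmless, or even useful, when the goal is to find the modules. It matters when DSD is used to infer individual interactions. No method that sees only DSD values and weighted degrees can distinguish the networks of Corollary 1. The Euclidean variant does distinguish them, although Proposition 1 says nothing about stability under noise.

These are worst-case statements, and they do not conflict with the experiments of [2]. We have not estimated how small $\varepsilon$ must be, and we do not claim that measured PPI networks lie in this regime. Theorems 1 and 2 concern the limiting DSD with real weights, and Theorem 2 uses self-loops. We leave open whether comparable rewiring is possible without loops, and whether the error term in Theorem 1 can be reduced to $O(n)$.
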